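# STATISTICAL AMBIGUITY UNDER ARBITRARY INFERENCE IN DISCRETE OUTCOME SPACES

Claude

*Autonomous unpublished manuscript*

I study decision makers who observe i.i.d. draws from a finitely additive probability on all subsets of an infinite set. Al-Najjar (2009) exhibited a distribution that no strategy based on uniformly learnable classes of events can identify. I allow any nonrandomized method of turning data into a set of beliefs, and ask only that it cover the truth with a stated confidence. If the outcome space is countable and the method uses finite samples, then almost every event stays ambiguous, with that confidence and under all distributions, by the whole mass that the distribution does not place on points. The bound is sharp and has a counterpart on every infinite space. Methods that see the entire infinite sample can reliably identify only discrete distributions. On a countable space, some distribution forces every almost surely correct infinite-sample method to leave a fixed event totally ambiguous if and only if the continuum hypothesis fails.

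KEYWORDS: Learning, ambiguity, confidence sets, finite additivity.

> The combination of some data and an aching desire for an answer does not ensure that a reasonable answer can be extracted from a given body of data.—Tukey (1986).

## 1. INTRODUCTION

CAN DISAGREEMENT SURVIVE an unlimited amount of shared evidence? Al-Najjar (2009) argued that it can when the outcome space has no structure, so that every set is an event and probabilities are only finitely additive. His decision makers choose in advance an increasing sequence of uniformly learnable classes of events and match their beliefs to the frequencies of those events. His main result, Theorem 4, produces one distribution that no such strategy identifies.

That theorem leaves open whether the fault lies with the data or with the method. A statistician could let early observations decide which events to study. She could use features of the sample other than frequencies, or give up uniformity over distributions. Section 2.4 shows that this freedom is real: on a very large space, sample splitting learns the probability of each event under a distribution that vanishes on all points. This paper determines how much ambiguity remains when all nonrandomized methods are allowed.

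In Section 2, a procedure is any map from finite samples to sets of beliefs. Theorem 1, the main result, associates with each procedure a single event $B$. Whatever the true distribution $P$, the procedure is no more likely to narrow the probability of $B$ to a range shorter than a number $m(P)$ than it is to reject the truth under some distribution $Q$. On a countable space, $m(P)$ is the mass that $P$ does not place on points, the bound cannot be improved, and an event chosen by coin tossing serves as $B$. On a larger space, $m(P)$ is the mass that escapes all sets of smaller cardinality. Al-Najjar's Theorem 4 follows. Compared with his results, the method is arbitrary, one event serves for all distributions, and its probability ranges from zero to one when $m(P)=1$.

Section 3 gives the decision maker the whole infinite sample at once. Theorem 2 finds, on every infinite space and at every distribution, the least diameter that a valid set of beliefs can have. It equals the mass not placed on points. Theorem 3 asks whether the ambiguity can still be located at a fixed event. At Al-Najjar's distribution, I display a continuum of independent events of which a valid rule can settle $\aleph_1$ and no more. On a countable space, the answer therefore depends on the continuum hypothesis. Section 4 draws the consequences for choice.

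Limiting a confidence set by constructing an alternative that imitates the truth is an idea of Bahadur and Savage (1956), developed by Gleser and Hwang (1987) and Barber (2020), among others. Devroye and Györfi (1990) ruled out universally consistent estimation in total variation. These papers treat countably additive distributions on standard spaces, where an infinite sample does identify the distribution. Devale, Devulapalli, and Hanneke (2025) replace frequencies by arbitrary estimators for a countable class of events. Larsson, Ruf, and Ramdas (2026) use finitely additive measures to characterize which countably additive hypotheses are testable. Freiling (1986) and Ben-David et al. (2019) connected the continuum hypothesis to other problems of sampling and learning.[1]

[1] I also recall an unpublished manuscript of M. Stinchcombe on the failure of learnable classes to determine purely finitely additive probabilities. I have not been able to consult it and do not use it.

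## 2. ARBITRARY PROCEDURES AND THEIR ERRORS

### 2.1. *Basic Setup*

The outcome space $X$ is an infinite set, and every subset is an event. Let $\mathcal P$ be the set of finitely additive probabilities on $2^X$. It is compact in the topology of eventwise convergence, and $Q\mapsto\int g\,dQ$ is continuous for each bounded $g$.

A *sample* is an element $s$ of $S=X^{\mathbb N}$, which carries the product of the discrete topologies. Its first $t$ entries form the *history* $s^t$, and $\nu^t(A,s)$ is the frequency of $A$ among them. For $Y\subseteq X$, write $Y^*$ for the set of histories with entries in $Y$, including the empty one. As in Al-Najjar (2009), i.i.d. sampling from $P$ is described by the strategic product $P^\infty$ on the Borel subsets of $S$; see Appendix A.1.

Two numbers measure how thinly $P$ is spread:
$$
d(P)=1-\sup\{P(A):A\text{ finite}\},\qquad m(P)=1-\sup\{P(A):|A|<|X|\}.
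$$
Call $P$ *discrete* if $d(P)=0$ and *diffuse* if $d(P)=1$. The two numbers coincide when $X$ is countable. Every infinite $X$ carries distributions with $m(P)=1$, such as an ultrafilter all of whose members have cardinality $|X|$.

The *ambiguity* of an event $B$ under a set of beliefs $K\subseteq\mathcal P$ is
$$
\Delta(B\mid K)=\sup\{Q(B)-Q'(B):Q,Q'\in K\},
$$
with value zero if $K$ is empty. The event is *totally ambiguous* if this number is one.

### 2.2. *Motivation and Intuition*

Suppose that $X$ is countable and $P$ is diffuse. A decision maker who tracks a fixed countable algebra of events learns nothing about an event that cuts every infinite member of the algebra in two. She can move all the mass to either side of it without changing any probability that she tracks.

A general procedure need not track any algebra. The main step of the proof shows that, if it rarely errs, it usually leaves as much ambiguity as if it did. There is a compact set of distributions whose samples imitate those of $P$. After a given history, the procedure retains either a nowhere dense part of this set or, up to closure, an open piece of it. An open piece is specified by countably many probabilities, so the preceding argument applies to it. There are only countably many histories, so Baire's theorem yields one imitator that is rejected after every history of the nowhere dense kind. If those histories are likely, the procedure is likely to err under that imitator.

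### 2.3. *The Main Theorem*

DEFINITION 1: A *procedure* is any map $M$ from $X^*$ to subsets of $\mathcal P$. Its *error probability* at $Q$ over a set of dates $T$ is
$$
e_T(Q)=Q^\infty\{s:Q\notin M(s^t)\text{ for some }t\in T\}.
$$

No regularity is imposed on $M$. The set in the display is open, so its probability is defined. An *interval* of dates may be bounded or unbounded, and may consist of one date.

THEOREM 1: *Let $X$ be infinite and let $M$ be any procedure. There is an event $B$ with the following property. For every $P\in\mathcal P$, there is $Q\in\mathcal P$ such that, for every interval of dates $T$,*
$$
P^\infty\{s:\Delta(B\mid M(s^t))<m(P)\text{ for some }t\in T\}\le e_T(Q).\tag{1}
$$
*If $X$ is countable, the events with this property include a dense $G_\delta$ subset of $\{0,1\}^X$ that has probability one under fair coin tossing.*

Any guarantee on errors thus becomes a lower bound on ambiguity. Taking $T=\{t\}$, and then letting $T$ contain all dates, gives the two standard cases.

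COROLLARY 1: *Let $M$ and $B$ be as in Theorem 1.*

(i) *If $\limsup_t e_{\{t\}}(Q)\le\alpha$ for each $Q$, then for every $P$,*
$$
\liminf_t P^\infty\{s:\Delta(B\mid M(s^t))\ge m(P)\}\ge1-\alpha .
$$

(ii) *If $e_{\{0,1,\ldots\}}(Q)\le\alpha$ for each $Q$, then for every $P$,*
$$
P^\infty\{s:\Delta(B\mid M(s^t))\ge m(P)\text{ for all }t\}\ge1-\alpha .
$$

The hypothesis of part (i) is pointwise in $Q$. Giving up uniform inference therefore does not remove the ambiguity.

To recover Al-Najjar's theorem, recall his Definitions 1 and 3. A *learning strategy* $\sigma$ is a sequence $(\mathcal C_n,\varepsilon_n,t_n)$ in which the classes $\mathcal C_n$ increase, $\varepsilon_n\to0$, and
$$
Q^\infty\Big\{s:\sup_{A\in\mathcal C_n}|Q(A)-\nu^{t_n}(A,s)|<\varepsilon_n\Big\}>1-\varepsilon_n\quad\text{for all }Q\in\mathcal P.\tag{2}
$$
The limiting beliefs $\mu_\sigma(s)$ are those $Q$ for which $\sup_{A\in\mathcal C_n}|Q(A)-\nu^t(A,s)|\to0$ as $t\to\infty$, for each $n$. His Theorem 4 states that some $P$ satisfies $\mu_\sigma(s)\ne\{P\}$ almost surely, for every $\sigma$. His Corollary 1 gives disagreements of size up to $1/2$.[2]

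COROLLARY 2: *For every learning strategy $\sigma$, there is one event $B$ such that, for every $P$, two distributions that agree with $P$ on $\bigcup_n\mathcal C_n$ differ by at least $m(P)$ on $B$. In particular, if $m(P)>0$, then $\mu_\sigma(s)\neq\{P\}$ for every sample $s$.*

[2] Al-Najjar treats uniform learnability as equivalent to finite Vapnik–Chervonenkis dimension. The equivalence fails under finite additivity. The initial segments of $\mathbb N$ have finite dimension, yet under a diffuse distribution the segment ending at the largest observation has frequency one and probability zero. I follow his definition, which is (2). His proof uses only finite dimension, so it also treats classes like this one, about which Corollary 2 makes no claim.

### 2.4. *The Sharpness of the Bound*

PROPOSITION 1: (i) *If $X$ is countable, there is a procedure with $\sup_Q e_{\{t\}}(Q)\to0$ such that, for every $P$ and $\delta>0$,*
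$$
P^\infty\{s:\sup_B\Delta(B\mid M(s^t))\le d(P)+\delta\}\to1.
$$

(ii) *On a set of cardinality $\beth_\omega$, there are a diffuse $P$ and a procedure with $\sup_Q e_{\{t\}}(Q)\to0$ such that $\Delta(B\mid M(s^t))\to0$ in $P^\infty$-probability for every event $B$.*

By part (i), Theorem 1 gives the exact answer at every distribution on a countable space. By part (ii), $m(P)$ cannot be replaced by $d(P)$ on all spaces. In that example the outcomes are themselves names of events, and the sample tells the decision maker which events to study.

## 3. THE THEORY FOR INFINITE SAMPLES

A decision maker who sees all of $s$ can compute exact limiting frequencies before choosing her beliefs. I now ask what this adds.

DEFINITION 2: A *rule of level $\alpha$* is a map $L$ from $S$ to subsets of $\mathcal P$ such that, for each $Q\in\mathcal P$, the set $\{s:Q\in L(s)\}$ contains a Borel set of $Q^\infty$-probability at least $1-\alpha$.

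Since $L$ need not be measurable, some conclusions use *outer probability*, the infimum of the probabilities of Borel supersets. For Borel sets it is ordinary probability.

### 3.1. *Identification*

Write $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$ and $\mathfrak c=2^{\aleph_0}$.

THEOREM 2: *Let $X$ be infinite.*

(i) *Let $L$ be a rule of level $\alpha$ and let $d(P)>0$. With outer $P^\infty$-probability at least $1-\alpha$, the set $L(s)$ contains $2^{\mathfrak c}$ distributions whose pairwise distances are at least $d(P)$.*

(ii) *There is a rule of level $0$ such that, for every $P$, the diameter of $L(s)$ is at most $d(P)$, $P^\infty$-almost surely.*

Thus some rule of level $0$ identifies $P$ almost surely if and only if $P$ is discrete. When $X$ is countable, $2^{\mathfrak c}$ is the cardinality of all of $\mathcal P$.

### 3.2. *Learning One Event at a Time*

In Theorem 2, the events on which beliefs differ may vary with the sample. A rule might therefore never identify $P$ and still get each given event right almost surely. The next theorem says how far this is possible.

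Identify a countably infinite subset of $X$ with $\mathbb N$. Let $\lambda\in\mathcal P$ be any distribution with $\lambda(\mathbb N)=1$ that agrees with natural density wherever the density exists. The distribution constructed by Al-Najjar (2009, Appendix A.4.1) has this form after a suitable enumeration. Fix a set $I$ of $\mathfrak c$ real numbers that, together with $1$, are linearly independent over the rationals. For $\xi\in I$, put
$$
B_\xi=\{n\in\mathbb N:\text{the fractional part of }n\xi\text{ is less than }1/2\}.
$$

THEOREM 3: *Let $X$ be infinite.*

(i) *Let $L$ be a rule of level $\alpha<1/2$. For all but at most $\aleph_1$ indices $\xi\in I$, the event $B_\xi$ is totally ambiguous under $L(s)$ with outer $\lambda^\infty$-probability at least $1-2\alpha$.*

(ii) *Given $P\in\mathcal P$ and a family of at most $\aleph_1$ events, there is a rule of level $0$ with the following property. For each event $A$ in the family, $P^\infty$-almost surely, every $Q\in L(s)$ satisfies $Q(A)=P(A)$.*

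The rule in part (ii) is designed for $P$, but it is valid at every distribution. A countable space has $\mathfrak c$ events, so the two parts give the following.

COROLLARY 3: *Let $X$ be countably infinite.*

(i) *If $\mathfrak c>\aleph_1$, then under $\lambda$ every rule of level $0$ leaves some fixed event totally ambiguous with outer probability one.*

(ii) *If $\mathfrak c=\aleph_1$, then for every $P$ there is a rule of level $0$ under which each event is unambiguous $P^\infty$-almost surely.*

Al-Najjar's strategies leave a fixed event ambiguous at one distribution that is chosen before the strategy. On a countable space, that conclusion extends to all finite-sample procedures with vanishing error probabilities, by Theorem 1. Its extension to all rules of level $0$ is equivalent to the failure of the continuum hypothesis. I do not settle the corresponding question for uncountable spaces when $\mathfrak c=\aleph_1$.

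## 4. AMBIGUITY, DISAGREEMENT, AND CHOICE

Let $X$ be countable and $P$ diffuse. Suppose that a decision maker uses a procedure whose probability of ever rejecting the truth is at most $\alpha$ under every distribution. Draw $B$ by coin tossing and offer her a bet that pays one util on $B$. For almost every $B$, with probability at least $1-\alpha$, the following statements hold at all dates:

- Under the criterion of Bewley (1986), she cannot rank the bet against any sure payment strictly between zero and one.
- Under the maxmin criterion of Gilboa and Schmeidler (1989), she values both this bet and the bet against $B$ at zero.
- Two Bayesians who select their beliefs from her set can assign $B$ probabilities arbitrarily close to zero and to one.

She could have learned the probability of $B$ by designing her procedure around it. Theorem 1 then applies to the new procedure, and almost every event is ambiguous again.

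## APPENDIX: PROOFS

### A.1. *Strategic Products*

For $E\subseteq S$ and a history $h$, let $E_h=\{s:hs\in E\}$, where juxtaposition denotes concatenation. The strategic product is due to Dubins and Savage (1965), and was extended to open sets by Dubins (1974) and to Borel sets by Purves and Sudderth (1976). It is a finitely additive probability with the following properties.

(S1) For Borel $E$, $P^\infty(E)=\int P^\infty(E_x)\,dP(x)$.

(S2) The probability of a Borel set is the supremum of the probabilities of its closed subsets. The probability of a closed set is the infimum of the probabilities of its clopen supersets.

(S3) Given countably many events $A_k$, $P^\infty$-almost surely $\nu^t(A_k,s)\to P(A_k)$ for all $k$.

Property (S3) combines the strong law with the countable additivity of $P^\infty$ on tail events (Purves and Sudderth (1976, 1983)). By (S1), the number of occurrences of a fixed event in a fixed block of dates is binomial, so Chebyshev's inequality applies to it.

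The first lemma is a form of the excessive-function argument of Dubins and Savage.

LEMMA A.1: *Let $F\subseteq S$ be closed, $Y\subseteq X$, and $Q\in\mathcal P$. Suppose that $\varphi:Y^*\to[0,1]$ vanishes at each $h$ with $F_h=\emptyset$, and that $\int_Y\varphi(hx)\,dQ(x)\ge\varphi(h)$ for all $h\in Y^*$. Then $Q^\infty(F\cap Y^{\mathbb N})\ge\varphi(\emptyset)$.*

PROOF: Suppose not. By (S2), some clopen $E\supseteq F\cap Y^{\mathbb N}$ has $Q^\infty(E)<\varphi(\emptyset)$. If $h\in Y^*$ and $Q^\infty(E_h)<\varphi(h)$, then $Q^\infty(E_{hx})<\varphi(hx)$ for some $x\in Y$. Otherwise, integrating over $Y$ and using (S1) would give $Q^\infty(E_h)\ge\varphi(h)$.

We thus obtain $s\in Y^{\mathbb N}$ with $Q^\infty(E_{s^t})<\varphi(s^t)$ for all $t$. Each $\varphi(s^t)$ is positive, so each $F_{s^t}$ is nonempty. Since $F$ is closed, $s\in F$, and hence $s\in E$. Since $E$ is open, $E_{s^t}=S$ for some $t$. This gives $1<\varphi(s^t)$, a contradiction. *Q.E.D.*

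Taking $\varphi(h)=P^\infty(F_h)$ and using (S1) gives the form needed most often. For closed $F$, define $g_{F,h}(x)=P^\infty(F_{hx})$. Then
$$
Q(Y)=1\ \text{ and }\int g_{F,h}\,dQ=\int g_{F,h}\,dP\ \text{ for all }h\in Y^*
\quad\Longrightarrow\quad Q^\infty(F\cap Y^{\mathbb N})\ge P^\infty(F).\tag{A.1}
$$

### A.2. *Constructing Imitators*

LEMMA A.2: *Let $\kappa\le|X|$ be an infinite cardinal, and suppose that $m=1-\sup\{P(A):|A|<\kappa\}$ is positive. Let $\mathcal F$ be a nonempty countable family of closed subsets of $S$. For each $h\in X^*$, let $W_h\subseteq X$ have cardinality less than $\kappa$. Then there are countably infinite sets $D\subseteq Y\subseteq X$, a distribution $R$, and a set $Z\subseteq\mathcal P$ such that:*

(a) *$Z$ consists of all diffuse $q$ with $q(D)=1$ that give prescribed integrals to the members of a countable family $\mathcal G$ of bounded functions. In particular, $Z$ is compact.*

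(b) *For $q\in Z$ and $F\in\mathcal F$, the distribution $Q=(1-m)R+mq$ satisfies $Q^\infty(F\cap Y^{\mathbb N})\ge P^\infty(F)$.*

(c) *$Z$ contains $2^{\mathfrak c}$ distributions whose pairwise distances equal one.*

(d) *$D\cap W_h$ is finite for every $h\in Y^*$.*

PROOF: Call a set *small* if its cardinality is less than $\kappa$. Small sets are closed under finite unions, so $A\mapsto\sup\{P(A\cap W):W\text{ small}\}$ is finitely additive. This function is dominated by $P$, agrees with $P$ on small sets, and has total mass $1-m$. Hence
$$
P=(1-m)P'+mP'',
$$
where $P',P''\in\mathcal P$ and $P''$ vanishes on small sets. If $m=1$, choose $P'$ arbitrarily.

Any distribution can be approximated, on finitely many bounded functions, by a finitely supported distribution that avoids a given null set. To do this, partition the complement of the null set into finitely many cells on which the functions vary little, and move the mass of each cell to one of its points.

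List $\mathcal F$ as $F^1,F^2,\ldots$, allowing repetitions, and set $Y_0=\emptyset$. Given a finite set $Y_{n-1}$, let $H_n$ be the finite set of histories in $Y_{n-1}^*$ of length at most $n$. Choose finitely supported distributions $p_n$ and $q_n$ such that
$$
\Big|\int g\,dp_n-\int g\,dP'\Big|\le\frac1n,\qquad
\Big|\int g\,dq_n-\int g\,dP''\Big|\le\frac1n
$$
for all $g=g_{F^k,h}$ with $k\le n$ and $h\in H_n$. Choose the support $D_n$ of $q_n$ to avoid the small set $Y_{n-1}\cup\bigcup_{h\in H_n}W_h$. Form $Y_n$ by adding the supports of $p_n$ and $q_n$ to $Y_{n-1}$.

Put $Y=\bigcup_nY_n$, $D=\bigcup_nD_n$, and $\mathcal G=\{g_{F,h}:F\in\mathcal F,\ h\in Y^*\}$. The sets $D_n$ are finite, nonempty, and pairwise disjoint. Each $h\in Y^*$ belongs to $H_n$ for all large $n$, which proves (d).

Let $R$ be a cluster point of $(p_n)$. Then $R(Y)=1$ and $\int g\,dR=\int g\,dP'$ for all $g\in\mathcal G$. Define $Z$ as in (a), with prescribed integrals $\int g\,dP''$. Property (b) follows from (A.1).

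For each free ultrafilter $u$ on $\mathbb N$, the limit $q_u$ of $(q_n)$ along $u$ belongs to $Z$. If $N\in u\setminus u'$, then $\bigcup_{n\in N}D_n$ has probability one under $q_u$ and zero under $q_{u'}$. There are $2^{\mathfrak c}$ free ultrafilters on $\mathbb N$ (Pospíšil's theorem; see Jech (2003)), which proves (c). *Q.E.D.*

### A.3. *Proof of Theorem 1*

The proof has three steps. The first describes a sufficient condition for ambiguity after a history. The second chooses $B$ without reference to $P$. The third bounds the probability of the histories at which the condition fails.

#### A.3.1. *Witnesses*

Write $\overline{M(h)}$ for the closure of $M(h)$. A *witness of weight $r\in(0,1]$* for $h$ consists of

- a countably infinite set $D\subseteq X$, called its *base*;
- a countable algebra $\mathcal A$ of subsets of $D$ that contains the singletons of $D$;
- a diffuse distribution $q$ with $q(D)=1$, and a distribution $R$,

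such that
$$
(1-r)R+rq'\in\overline{M(h)}\quad\text{for every }q'\in\mathcal P\text{ that agrees with }q\text{ on }\mathcal A.
$$
An event $B$ *splits* the witness if every infinite member of $\mathcal A$ meets both $B$ and its complement.

LEMMA A.3: *If $B$ splits a witness of weight $r$ for $h$, then $\Delta(B\mid M(h))\ge r$.*

PROOF: Take a finite subalgebra of $\mathcal A$. Each of its atoms with positive $q$-probability is infinite, and so meets $B$. Placing the mass of each such atom on one of its points in $B$ gives a distribution that agrees with $q$ on the subalgebra and assigns $B$ probability one.

By compactness, some $q^+$ agrees with $q$ on all of $\mathcal A$ and has $q^+(B)=1$. In the same way, some $q^-$ agrees with $q$ on $\mathcal A$ and has $q^-(B)=0$. The distributions $(1-r)R+rq^\pm$ belong to $\overline{M(h)}$ and differ by $r$ on $B$. Taking the closure does not change $\Delta$, because $Q\mapsto Q(B)$ is continuous. *Q.E.D.*

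#### A.3.2. *Choosing the Event*

Call $h$ *$r$-rich* if, for every $W\subseteq X$ with $|W|<|X|$, it has a witness of weight at least $r$ whose base is disjoint from $W$. Consider the pairs $(h,r)$ such that $r\in(0,1]$ is rational and $h$ is $r$-rich. There are at most $|X|$ of them. For each pair I select a witness of weight at least $r$, and I find an event $B$ that splits all the selected witnesses.

If $X$ is countable, select the witnesses arbitrarily. Their algebras have countably many infinite members in all. The events that meet both a given infinite set and miss one of its points form an open dense subset of $\{0,1\}^X$ of coin-tossing probability one. Let $B$ be any member of the intersection of these countably many sets.

If $X$ is uncountable, use the classical method of disjoint refinement. List the pairs in a well-ordered sequence of length at most $|X|$. At each stage, the union of the bases already selected has cardinality less than $|X|$, so richness supplies a witness whose base avoids that union. The selected bases are then pairwise disjoint. Choose the part of $B$ within each base separately, as in the countable case.

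An $m$-rich history is $r$-rich for every rational $r\in(0,m]$. In both cases, Lemma A.3 therefore gives
$$
\Delta(B\mid M(h))\ge m\quad\text{whenever }m\in(0,1]\text{ and }h\text{ is }m\text{-rich}.\tag{A.2}
$$

#### A.3.3. *The Remaining Histories*

Fix $P$ and put $m=m(P)$. If $m=0$, the left side of (1) is zero, so assume $m>0$. Call $h$ *poor* if it is not $m$-rich. For each poor $h$, choose $W_h$ with $|W_h|<|X|$ that meets the base of every witness for $h$ of weight at least $m$. For other histories, put $W_h=\emptyset$.

For an interval $T$, define the open set
$$
O_T=\{s:s^t\text{ is poor for some }t\in T\}.
$$
By (A.2), it suffices to find $Q$ such that $P^\infty(O_T)\le e_T(Q)$ for all $T$.

By (S2), each $O_T$ has a sequence of closed subsets whose probabilities converge to $P^\infty(O_T)$. There are countably many intervals, so these closed sets form a countable family $\mathcal F$. Apply Lemma A.2 with $\kappa=|X|$ to obtain $Y,D,R,Z$, and $\mathcal G$. For each poor $h\in Y^*$, define the closed set
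$$
Z_h=\{q\in Z:(1-m)R+mq\in\overline{M(h)}\}.
$$

I claim that $Z_h$ has empty interior in $Z$. Otherwise there are $q\in Z$ and events $A_1,\ldots,A_k$ such that $Z_h$ contains every member of $Z$ that agrees with $q$ on these events. Put $D'=D\setminus W_h$. By (d), $D'$ is infinite and $q(D')=1$. Let $\mathcal A$ be the countable algebra of subsets of $D'$ generated by its singletons, the sets $A_i\cap D'$, and the sets
$$
\{x\in D':g(x)\ge a\},\qquad g\in\mathcal G,\ a\text{ rational}.
$$
Suppose that $q'$ agrees with $q$ on $\mathcal A$. Then $q'$ is diffuse, $q'(D')=1$, and $q'(A_i)=q(A_i)$ for each $i$. On $D'$, each $g\in\mathcal G$ is a uniform limit of $\mathcal A$-simple functions, so $\int g\,dq'=\int g\,dq$. By (a), $q'\in Z$, and hence $q'\in Z_h$. Thus $(D',\mathcal A,q,R)$ is a witness for $h$ of weight $m$ whose base avoids $W_h$. This contradicts the choice of $W_h$ and proves the claim.

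The space $Z$ is nonempty, compact, and Hausdorff, and $Y^*$ is countable. By Baire's theorem, some $q\in Z$ belongs to none of the sets $Z_h$. Put $Q=(1-m)R+mq$. Then $Q\notin M(h)$ for every poor $h\in Y^*$.

If $F\in\mathcal F$ and $F\subseteq O_T$, then along every sample in $F\cap Y^{\mathbb N}$ the procedure rejects $Q$ at some date in $T$. By (b),
$$
P^\infty(F)\le Q^\infty(F\cap Y^{\mathbb N})\le e_T(Q).
$$
Taking the supremum over such $F$ gives $P^\infty(O_T)\le e_T(Q)$. *Q.E.D.*

### A.4. *Proof of Corollary 2*

Choose strictly increasing dates $\tau_n\ge t_n$. Define
$$
M(s^{\tau_n})=\Big\{Q:\sup_{A\in\mathcal C_n}|Q(A)-\nu^{t_n}(A,s)|\le\varepsilon_n\Big\},
$$
and let $M$ equal $\mathcal P$ at other dates. By (2), $e_{\{\tau_n\}}(Q)\le\varepsilon_n$ for all $Q$. Take $B$ from Theorem 1 and fix $P$.

When $\varepsilon_n<1/2$, some history $h$ of length $\tau_n$ satisfies both $P\in M(h)$ and $\Delta(B\mid M(h))\ge m(P)$, since each condition fails with probability at most $\varepsilon_n$. Choose $Q_n,Q_n'\in M(h)$ with $Q_n(B)-Q_n'(B)\ge m(P)-1/n$. Both are within $2\varepsilon_n$ of $P$ on $\mathcal C_n$.

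Let $(Q,Q')$ be a cluster point of these pairs. Because the classes increase, $Q$ and $Q'$ agree with $P$ on $\bigcup_n\mathcal C_n$. Also, $Q(B)-Q'(B)\ge m(P)$. Whenever $P\in\mu_\sigma(s)$, both $Q$ and $Q'$ belong to $\mu_\sigma(s)$, which gives the last assertion. *Q.E.D.*

### A.5. *Proof of Proposition 1*

(i) Take $X=\mathbb N$. For $t\ge1$, let $N_t=\{1,\ldots,k\}$, where $k\geq 0$ is the largest integer with $2^k\le t^{1/4}$. Let $M(s^t)$ consist of all $Q$ such that $|Q(A)-\nu^t(A,s)|\le t^{-1/4}$ for every $A\subseteq N_t$. Chebyshev's inequality and a union bound give $e_{\{t\}}(Q)\le t^{-1/4}$. If $P,Q,Q'\in M(s^t)$, then for every $B$,
$$
Q(B)-Q'(B)\le Q(B\cap N_t)-Q'(B\cap N_t)+1-Q(N_t)\le1-P(N_t)+4t^{-1/4}.
$$
The right side converges to $d(P)$.

(ii) Let $X_0=\mathbb N$ and let $u_0$ be a free ultrafilter on it. Given a free ultrafilter $u_k$ on $X_k$, let $X_{k+1}$ be a new set with one point $x$ for each member $C_x$ of $u_k$. The sets $\{x:C_x\subseteq A\}$, for $A\in u_k$, have the finite intersection property. Their intersection is empty because $u_k$ is free. Extend them to an ultrafilter $u_{k+1}$ on $X_{k+1}$, which is then free.

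The disjoint union $X=\bigcup_kX_k$ has cardinality $\beth_\omega$. Regard each $u_k$ as a zero–one probability on $X$, and put $P=\sum_{k\ge0}2^{-k-1}u_k$. This distribution is diffuse.

At date $t\ge2$, let $n$ be the largest integer with $n+n^4\le t$. Each of the first $n$ observations that lies outside $X_0$ names an event $C_x$. Let $M(s^t)$ consist of all $Q$ whose values on the named events are within $1/n$ of their frequencies in the next $n^4$ observations. By (S1) and Chebyshev's inequality, $e_{\{t\}}(Q)\le1/(4n)$ for all $Q$.

Fix an event $B$ and an integer $\ell$. For each $k<\ell$, let $A_k$ be whichever of $X_k\cap B$ and $X_k\setminus B$ belongs to $u_k$. The set $\{x\in X_{k+1}:C_x\subseteq A_k\}$ has positive $P$-probability. With probability tending to one, therefore, $P\in M(s^t)$ and for each $k<\ell$ some named event is contained in $A_k$ and belongs to $u_k$. That event has $P$-probability $2^{-k-1}$, so every $Q\in M(s^t)$ satisfies $Q(A_k)\ge2^{-k-1}-2/n$.

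The sets $A_k$ are disjoint, and each lies inside $B$ or inside its complement. Hence $\Delta(B\mid M(s^t))\le2^{-\ell}+2\ell/n$. Since $\ell$ is arbitrary, the result follows. *Q.E.D.*

### A.6. *Proof of Theorem 2*

(i) Put $d=d(P)$. Call $s$ *exceptional* if $L(s)$ does not contain $2^{\mathfrak c}$ distributions with pairwise distances at least $d$. By (S2), it suffices to show that $P^\infty(F)\le\alpha$ for every closed set $F$ of exceptional samples.

Apply Lemma A.2 with $\kappa=\aleph_0$, $\mathcal F=\{F\}$, and all $W_h$ empty. By (b) and (c), there is a family $\mathcal Q$ of $2^{\mathfrak c}$ distributions, at pairwise distance $d$, each of which satisfies $Q^\infty(F\cap Y^{\mathbb N})\ge P^\infty(F)$.

For $s\in F$, the set $L(s)\cap\mathcal Q$ has fewer than $2^{\mathfrak c}$ members. There are at most $\mathfrak c$ samples in $F\cap Y^{\mathbb N}$, and the cofinality of $2^{\mathfrak c}$ exceeds $\mathfrak c$ by König's theorem (Jech (2003)). Hence some $Q\in\mathcal Q$ belongs to $L(s)$ for no $s\in F\cap Y^{\mathbb N}$. Since $L$ has level $\alpha$,
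$$
P^\infty(F)\le Q^\infty(F\cap Y^{\mathbb N})\le\alpha.
$$

(ii) Let $L(s)=\{Q:\nu^t(\{x\},s)\to Q(\{x\})\text{ for every }x\in X\}$. Fix $P$. Let $F$ be the closed set of samples in which no point of $P$-probability zero appears twice. Put $\varphi(h)=1$ if no such point appears twice in $h$, and $\varphi(h)=0$ otherwise. A finite set of null points is null, so Lemma A.1 applies with $Y=X$ and gives $P^\infty(F)=1$.

Apply (S3) to the countably many points of positive probability. Together with $P^\infty(F)=1$, this gives a Borel set of probability one on which
$$
L(s)=\{Q:Q(\{x\})=P(\{x\})\text{ for every }x\}.
$$
This set contains $P$, so $L$ has level $0$. Each of its members dominates the measure $\sum_xP(\{x\})\delta_x$, whose mass is $1-d(P)$. Its diameter is therefore at most $d(P)$. *Q.E.D.*

### A.7. *Proof of Theorem 3*

#### A.7.1. *Perturbations of $\lambda$*

By the equidistribution theorem of Weyl (1916), the sequence $(n\xi_1,\ldots,n\xi_k)$ is uniformly distributed modulo one whenever $\xi_1,\ldots,\xi_k\in I$ are distinct. The events $B_\xi$ are thus independent under $\lambda$, each with probability $1/2$. Put $r_\xi=2\cdot1_{B_\xi}-1$. The products $w_J=\prod_{\xi\in J}r_\xi$, for finite $J\subseteq I$, are orthonormal with respect to $\lambda$.

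For a bounded function $g$, write $\hat g(J)=\int gw_J\,d\lambda$. Bessel's inequality uses only finite additivity, and it shows that $\hat g(J)\ne0$ for only countably many $J$. Let $U(g)$ be the union of these sets $J$. It is countable.

For $z\in\{-1,0,1\}^I$ and finite $J$, let $Q_{z,J}$ be the distribution whose density with respect to $\lambda$ is the Riesz product $\prod_{\xi\in J}(1+z_\xi r_\xi)$. Expanding the product gives
$$
\int g\,dQ_{z,J}=\sum_{J'\subseteq J}\hat g(J')\prod_{\xi\in J'}z_\xi .\tag{A.3}
$$
Fix an ultrafilter on the finite subsets of $I$ that contains $\{J:\xi\in J\}$ for every $\xi$. Let $Q_z$ be the limit of $Q_{z,J}$ along it. Then
$$
Q_0=\lambda,\qquad Q_z(\mathbb N)=1,\qquad Q_z(B_\xi)=(1+z_\xi)/2.
$$
By (A.3), $\int g\,dQ_z$ depends only on the restriction of $z$ to $U(g)$.

LEMMA A.4: *For every Borel $E\subseteq S$ and every $z$, there is a countable $U\subseteq I$ such that $Q_{z'}^\infty(E)\ge Q_z^\infty(E)$ whenever $z'$ agrees with $z$ on $U$.*

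PROOF: Choose closed sets $F^k\subseteq E$ with $Q_z^\infty(F^k)\to Q_z^\infty(E)$. Let $U$ be the union of the sets $U(g)$ over the countably many functions $g(x)=Q_z^\infty(F^k_{hx})$, where $k\ge1$ and $h\in\mathbb N^*$. If $z'=z$ on $U$, then (A.1) applies with $P=Q_z$, $Q=Q_{z'}$, and $Y=\mathbb N$. It gives $Q_{z'}^\infty(E)\ge Q_z^\infty(F^k)$ for every $k$. *Q.E.D.*

#### A.7.2. *Part (i)*

I use the following case of the free set theorem (Hajnal (1961)). If each element $\xi$ of a set of cardinality $\aleph_2$ is assigned a countable set $U_\xi$, then there is an uncountable subset $\Gamma$ such that $U_\xi\cap\Gamma\subseteq\{\xi\}$ for all $\xi\in\Gamma$.

Suppose that the conclusion fails for $\aleph_2$ indices. For each such $\xi$, there is a Borel set $G_\xi$ with $\lambda^\infty(G_\xi)>2\alpha$ on which $\Delta(B_\xi\mid L(s))<1$. Lemma A.4 gives a countable $U_\xi$ such that $Q_z^\infty(G_\xi)>2\alpha$ whenever $z$ vanishes on $U_\xi$. Take $\Gamma$ from the free set theorem.

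Let $z^+$ be the indicator of $\Gamma$. Choose a Borel set $E^+$ with $Q_{z^+}^\infty(E^+)\ge1-\alpha$ on which $Q_{z^+}\in L(s)$. Let $U^+$ be the countable set that Lemma A.4 provides for $E^+$ and $z^+$.

Next, let $z^-$ equal $z^+$ on $U^+$ and $-z^+$ elsewhere. Choose $E^-$ and $U^-$ for $z^-$ in the same way.

Pick $\xi\in\Gamma\setminus(U^+\cup U^-)$, and obtain $z$ from $z^-$ by changing the coordinate $\xi$ to zero. Then $z=z^+$ on $U^+$ and $z=z^-$ on $U^-$. Moreover, $z$ vanishes outside $\Gamma\setminus\{\xi\}$, so it vanishes on $U_\xi$. It follows that
$$
Q_z^\infty(E^+)+Q_z^\infty(E^-)+Q_z^\infty(G_\xi)>2.
$$
Some sample $s$ therefore lies in all three sets. At that sample, $L(s)$ contains both $Q_{z^+}$ and $Q_{z^-}$, which assign $B_\xi$ probabilities one and zero. This contradicts $s\in G_\xi$.

#### A.7.3. *Part (ii)*

The rule is a transfinite version of fixed-sequence testing (Maurer, Hothorn, and Lehmacher (1995)). Its use of a well-ordering also resembles the predictor of Hardin and Taylor (2008).

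List the events as $A_\beta$, $\beta<\omega_1$, allowing repetitions. Let $\gamma(s)$ be the least $\beta$ for which $\nu^t(A_\beta,s)$ does not converge to $P(A_\beta)$, and put $\gamma(s)=\omega_1$ if there is none. Define
$$
L(s)=\{Q:Q(A_\beta)=P(A_\beta)\text{ for all }\beta<\gamma(s)\}.
$$

A distribution that agrees with $P$ on all the listed events always belongs to $L(s)$. For any other $Q$, let $\eta$ be the first index at which it differs from $P$. By (S3), $Q^\infty$-almost surely $\nu^t(A_\eta,s)\to Q(A_\eta)$. For these samples $\gamma(s)\le\eta$, so $Q\in L(s)$. Thus $L$ has level $0$.

Finally, fix $\beta<\omega_1$. Only countably many events have index at most $\beta$, so (S3) gives $\gamma(s)>\beta$, $P^\infty$-almost surely. At these samples, every $Q\in L(s)$ satisfies $Q(A_\beta)=P(A_\beta)$. *Q.E.D.*
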